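# A First-Fit Proof of the Approximation Guarantee for Exact Category Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A category tree should contain as many of a platform's candidate categories as possible, but two candidates that overlap without being nested cannot both appear in it. Avron, Gershtein, Guy, Milo and Novgorodov showed that, when candidates must be matched exactly, their CTCR algorithm has a tight performance ratio of order $c$, the weighted average number of such conflicts per candidate. Their argument imports an independent set algorithm, its analysis, and the hardness proofs of a companion paper.

We give a direct proof, using first-fit as the independent set solver of CTCR. Expanding one square gives the ratio $c+1$, with no randomness, convexity inequality or relaxation. An explicit example shows that this ratio is tight for the algorithm at every integer $c$. The same encoding of graphs, with Chan's hardness theorem for independent sets, rules out a polynomial-time ratio of $o(c/\log^4 c)$ unless P = NP. Only this last statement uses an outside result.

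## 1 INTRODUCTION

Online stores arrange their products in category trees, and typically confine each product to one branch. Desirable categories therefore compete. If some Nike shirts are black and some are not, and other brands also sell black shirts, then no tree has both a "Nike shirts" and a "black shirts" category. Such a pair is a *conflict*.

Avron et al. [2] model the choice among weighted candidate categories as an optimization problem. Their Category Tree Conflict Resolver (CTCR) calls a Maximum Independent Set (MIS) solver to select conflict-free candidates, and arranges these in a tree. Their main theoretical result [2, Theorem 3.1] concerns the *Exact variant*, in which a candidate counts only if it equals a category. It states that, with a suitable solver, CTCR has a tight performance ratio of $O(c)$, where $c$ is the weighted average number of conflicts per candidate. The upper bound is taken from the MIS literature, and tightness from [7].

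We prove the theorem using the following solver: *put each candidate in the first class where it causes no conflict, and keep the heaviest class.* A candidate that skips $i$ classes has at least $i$ conflicts. Thus, when conflicts are rare on average, the weight cannot be spread thinly over many classes.

*Example 1.1.* Take the four sets of shirts used in [2], with the items numbered: $q_1=\{1,2,3,4,5\}$, $q_2=\{1,2\}$, $q_3=\{3,4,5,6\}$ and $q_4=\{1,2,6,7,8,9\}$. Give them the weights $2,1,1,1$. The conflicts are the three pairs among $q_1,q_3,q_4$. First-fit forms the classes $\{q_1,q_2\}$, $\{q_3\}$ and $\{q_4\}$. The first class yields a tree of score 3, which is optimal.

The ratio $c+1$ is already known for weighted MIS [11], and our contribution is the proof. The shortest earlier proofs that we know first analyze a degree-based greedy rule or a random order, obtaining a sum of fractions, and then estimate that sum by the Cauchy–Schwarz inequality. The proof below needs neither the intermediate bound nor that inequality. It consists of two displayed lines, (2) and (3). Section 4 gives a fuller comparison and credits the standard ingredients.

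## 2 MODEL

We recall the Exact variant from [2], and state the one published result that we use.

### 2.1 Formal Setting

**Input.** An instance is a family $Q$ of $n$ subsets of a finite universe $U$, with weights $W(q)\ge 0$. For $S\subseteq Q$, write $W(S)=\sum_{q\in S}W(q)$. We assume $W(Q)>0$, since otherwise every solution is optimal.

**Solution space.** A *category tree* is a rooted tree whose nodes, called categories, carry subsets of $U$. It must satisfy two requirements:

1. Each category contains its children.
2. For each item in the tree, the categories containing it are exactly one node and that node's ancestors.

**Objective.** A tree *covers* $q\in Q$ if one of its categories equals $q$. Its *score* is the total weight of the sets it covers. The *performance ratio* of an algorithm on an instance is the optimal score divided by the score that the algorithm attains.

**Conflicts.** Two sets *conflict* if they intersect and neither contains the other. The *conflict graph* has vertex set $Q$, and its edges are the conflicting pairs. Let $C_2(q)$ be the degree of $q$ in this graph. The parameter of interest is

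$$
c \;=\; C_2(Q,W)\;=\;\frac{\sum_{q\in Q}W(q)\,C_2(q)}{W(Q)}\;=\;\frac{1}{W(Q)}\sum_{\text{conflicts }\{p,q\}}\bigl(W(p)+W(q)\bigr). \tag{1}
$$

A ratio is never below 1, so $O(c)$ is understood as $O(c+1)$ when $c<1$.

### 2.2 Hardness Bounds

Our hardness reduction starts from unweighted MIS.

**THEOREM 2.1 (Chan [5]).** *There are constants $\gamma>0$ and $\Delta_0$ such that, for every fixed integer $\Delta\ge\Delta_0$, it is NP-hard to approximate MIS within a factor of $\gamma\Delta/\log^4\Delta$ on graphs of maximum degree at most $\Delta$.*

## 3 FIRST-FIT ALGORITHM

CTCR takes its MIS solver as a subroutine. Algorithm 1 is CTCR for the Exact variant, with first-fit (lines 1–4) in place of the external solver used in [2]. Lines 5–6 build the tree as in [2].

> **Algorithm 1: CTCR with a first-fit solver**
>
> 1. Sort $Q$ by non-increasing weight, keeping ties in input order.
> 2. Start with empty classes $S_0,\dots,S_{n-1}$.
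> 3. For each $q\in Q$ in turn, add $q$ to the first class with no set that conflicts with $q$.
> 4. Let $S$ be a class of maximum weight.
> 5. Let $F$ consist of $U$, the sets in $S$, and the set $U\setminus\bigcup_{q\in S}q$ of unused items, if it is nonempty.
> 6. Return the tree on $F$ with root $U$, in which the parent of every other set is a smallest set of $F$ strictly containing it.

The algorithm is deterministic, and performs one sort and $O(n^2)$ set operations. In the theorem below, part (a) is the approximation guarantee. Parts (b) and (c) give the two usual meanings of tightness: for this algorithm, and for all efficient algorithms.

**THEOREM 3.1.** *The following hold for the Exact variant, where $c=C_2(Q,W)$.*

*(a) Algorithm 1 returns a category tree of score at least $W(Q)/(c+1)$. In particular, its performance ratio is at most $c+1$.*

*(b) For every integer $k\ge0$, there are unit-weight inputs with $c=k$ on which its ratio is arbitrarily close to $k+1$.*

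*(c) Let $f$ be non-decreasing, and suppose that a polynomial-time algorithm has ratio at most $f(c)$ on all unit-weight inputs. Then, for every $\Delta$, MIS has a polynomial-time $f(\Delta)$-approximation on graphs of maximum degree at most $\Delta$. Consequently, $f(c)=\Omega(c/\log^4c)$ unless P = NP.*

### 3.1 Performance Guarantee

**Selecting a class (lines 1–4).** Let $w_i=W(S_i)$, so that $w_i\le W(S)$ for all $i$.

A set $q\in S_i$ was rejected by each of $S_0,\dots,S_{i-1}$, so it conflicts with at least $i$ earlier sets. Each such set $p$ satisfies $W(p)+W(q)\ge2W(q)$. Counting every conflict in (1) at its later member gives

$$
\sum_i 2i\,w_i\;\le\;c\,W(Q). \tag{2}
$$

Expanding the square of $W(Q)=\sum_i w_i$, and then applying (2), we get

$$
W(Q)^2=\sum_i w_i\Bigl(w_i+2\sum_{j<i}w_j\Bigr)\;\le\;W(S)\sum_i(1+2i)\,w_i\;\le\;W(S)\,(1+c)\,W(Q). \tag{3}
$$

Hence $W(S)\ge W(Q)/(c+1)$.

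**Tree construction (lines 5–6).** The class $S$ is conflict-free by line 3. We check that lines 5–6 turn any conflict-free $S\subseteq Q$ into a category tree covering $S$.

The sets added in line 5 create no conflict, so $F$ is conflict-free. Each parent strictly contains its child. Thus line 6 defines a tree rooted at $U$ that meets the first requirement.

For the second requirement, fix an item. The sets of $F$ containing it intersect pairwise, so they form a chain $U=A_0\supsetneq A_1\supsetneq\dots\supsetneq A_m$. Every superset of $A_i$ in $F$ contains the item and hence lies in this chain. For $i\ge1$, the parent of $A_i$ is therefore $A_{i-1}$. So the item belongs exactly to $A_m$ and its ancestors.

The returned tree scores at least $W(S)$, and no tree scores more than $W(Q)$. This proves (a). ∎

**Arbitrary order.** Sorting affects only the constant. Without it, we still have $W(p)+W(q)\ge W(q)$, so (2) and (3) hold with $2c$ in place of $c$. The ratio is then at most $2c+1$, which suffices for the $O(c)$ bound. In this form the classes do not depend on the weights, and one partition of $Q$ serves every weight function.

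### 3.2 Tightness

**Encoding a graph.** Given a graph $G=(V,E)$, let $U$ be the disjoint union of $V$ and $E$. For each vertex $v$, create the unit-weight input set

$$
q_v=\{v\}\cup\{e\in E: v\in e\}.
$$

The item $v$ lies only in $q_v$, so no input set contains another. Two input sets intersect exactly when their vertices are adjacent. The conflict graph is therefore $G$, and $c$ is the average degree of $G$.

In any category tree, two categories that share an item lie on one path from the root, and so are nested. Thus the sets covered by a tree correspond to an independent set of $G$. Conversely, by Section 3.1, every independent set is covered by some tree. The optimal score is therefore the independence number $\alpha(G)$.

**Tightness for Algorithm 1.** Take disjoint rows $R_0,\dots,R_k$ of $N$ vertices each, and choose one *leader* in every row. Join each leader to all vertices of all later rows. Encode this graph, listing the input row by row.

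The earlier neighbors of a vertex in $R_i$ are exactly the leaders of $R_0,\dots,R_{i-1}$. This has two consequences.

- The graph has $Nk(k+1)/2$ edges on $N(k+1)$ vertices, so $c=k$.
- By induction on $i$, first-fit places all of $R_i$ in $S_i$. The returned tree thus has at most $N+2$ categories, and scores at most $N+2$.

The $(k+1)(N-1)$ non-leaders form an independent set. The ratio is therefore at least $(k+1)(N-1)/(N+2)$, which tends to $k+1$ as $N$ grows. This proves (b). ∎

**Tightness for all algorithms.** Let $G$ have maximum degree at most $\Delta$, and run the assumed algorithm on its encoding. Since $c\le\Delta$, the covered sets give an independent set of size at least $\alpha(G)/f(c)\ge\alpha(G)/f(\Delta)$. This is the claimed approximation.

If P ≠ NP, Theorem 2.1 now gives $f(\Delta)\ge\gamma\Delta/\log^4\Delta$ for all integers $\Delta\ge\Delta_0$. Since $f(c)\ge f(\lfloor c\rfloor)$, this proves (c). ∎

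## 4 RELATED WORK

The model, CTCR and the theorem reproved here are due to Avron et al. [2]. Gershtein et al. [7] established hardness results for the model by reductions from independent set problems; see also their journal article [8]. We use no result from these papers, and make no claim about the particular solver cited in [2]. The representation of a conflict-free (laminar) family by a tree is classical [6], and also appears in [2]. The sets $q_v$ come from the standard reduction to set packing [12].

For graphs, the bound $W(Q)/(c+1)$ is a weighted form of Turán's theorem [14]. Kako et al. [11] introduced the weighted average degree as an approximation parameter, and obtained this bound by a greedy algorithm. The short algorithmic proofs known to us first produce an independent set of weight at least

$$
\sum_{q}\frac{W(q)}{C_2(q)+1}\qquad\text{or}\qquad\sum_q\frac{W(q)^2}{W(N[q])},
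$$

where $N[q]$ is the closed neighborhood of $q$. They do so by the greedy rules of Sakai et al. [13], or in expectation by a random order, as in Boppana et al. [4]. The Cauchy–Schwarz inequality then converts either sum into the bound. Those proofs are also short, and their intermediate bounds can be stronger than Theorem 3.1(a). Our saving is in what the proof requires: the solver computes no degrees and makes no random choices, and the analysis only compares each class with the heaviest one. Another familiar route discards the vertices of more than twice the average degree and then applies a bounded-degree algorithm (see, e.g., [3]). It needs both Markov's inequality and the analysis of that algorithm, and it loses a constant factor.

The ingredients of our solver are old. Taking the heaviest class of a coloring appears in Hochbaum's work [10], and first-fit in order of decreasing weight is a standard heuristic for the weighted coloring problem of [9]. Counting edges into successively removed independent sets is the idea of Turán's own induction, and for unit weights (2)–(3) are essentially a rearrangement of it. Closest in spirit among weighted arguments is that of Aharoni, Kaiser and Zerbib [1, Section 3]. It starts from an independent set of maximum weight, which is NP-hard to find. Our observation is that, after sorting by weight, the first-fit classes already suffice. We are not aware of an earlier statement of this analysis.

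Two features of part (c) are inherent. First, the Exact variant is weighted MIS on the conflict graph, so any hardness theorem for it is also one for weighted MIS. We take the hardness of MIS from [5] and do not simplify its proof. Second, tightness against all efficient algorithms can hold only up to lower-order factors, since semidefinite programming achieves the ratio $O(c\log\log c/\log c)$ for large $c$ [11].

## 5 CONCLUSION

The guarantee for exact category trees follows from first-fit and the expansion of one square. The resulting ratio is $c+1$, which is tight for the algorithm at every integer $c$. Unless P = NP, it is also optimal among polynomial-time algorithms up to a factor of $O(\log^4c)$.

The proof uses the fact that pairwise compatible sets can all be covered at once. This can fail when approximate matches are allowed, and it would be interesting to find a conflict parameter that controls first-fit in those variants.
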